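# Implicit Iteration with Non-Vanishing Steps: Between the Theorems of Browder and Baillon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_t$ be the Cesàro means of a nonexpansive semigroup with common fixed point set $\mathscr F\ne\emptyset$. We study the implicit method $x_k=A_{t_k}(I-\lambda_kF)x_k$ for a variational inequality over $\mathscr F$, where $I-F$ is a contraction, $t_k\to\infty$, and the steps $\lambda_k\in(0,1]$ need not tend to zero. For $\lambda_k\to\lambda>0$, we bound the asymptotic error in uniformly convex spaces with a uniformly Gâteaux differentiable norm. For $Fx=x-u$ and $\lambda<1$, the bound is best possible in $L^p(0,1)$, $1<p<\infty$. For this $F$ in a Hilbert space, all weak cluster points lie in a ball of radius $(1-\lambda)\sqrt{\lambda/(2-\lambda)}\,\operatorname{dist}(u,\mathscr F)$, and one semigroup on $L^2(0,1)$ attains this radius for every $\lambda$. In $L^p(0,1)$, the method converges weakly for all semigroups and all $u$ if and only if $\lambda_k\to0$ or $\lambda_k\to1$.

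2020 Mathematics Subject Classification: Primary: 47H20, 47H25; Secondary: 47J25, 46B20

Keywords and phrases: Nonexpansive semigroup, variational inequality, constant step, nonlinear ergodic theorem.

## 1. Introduction

Throughout, $E$ is a real uniformly convex Banach space of dimension at least two with a uniformly Gâteaux differentiable norm, and $j$ is its normalized duality mapping. A *semigroup* means a family $\{T(s):s\ge0\}$ of nonexpansive self-mappings of $E$ with $T(0)=I$ and $T(s+s')=T(s)T(s')$, whose orbits are continuous on $[0,\infty)$ and whose common fixed point set $\mathscr F$ is nonempty. Its Cesàro means are
$$A_tx=\frac1t\int_0^tT(s)x\,ds .$$

Let $F:E\to E$ satisfy, for some $\tau\in(0,1]$,
$$\|(I-F)x-(I-F)y\|\le(1-\tau)\|x-y\|\quad\forall x,y\in E.\tag{1.1}$$
The basic example is $Fx=x-u$ with $u\in E$. We write it as $F=I-u$ and take $\tau=1$. By [9], condition (1.1) also holds if
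$$\eta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2\tag{1.2}$$
for all $x,y$, where $\eta,\gamma\in(0,1)$ and $\eta+\gamma>1$.

We consider the variational inequality
$$q^*\in\mathscr F:\qquad\langle Fq^*,j(q^*-q)\rangle\le0\quad\forall q\in\mathscr F.\tag{1.3}$$
It has at most one solution, since $F$ is strongly accretive. Implicit methods for such problems go back to Browder [6] and, for semigroups, to Shioji and Takahashi [15]. Chen and Song obtained the following version.

**Theorem 1.1.** [10] *Let $\gamma_k\in(0,1)$, $\gamma_k\to0$ and $t_k\to\infty$. Then the solutions of*
$$z_k=\gamma_k(I-F)z_k+(1-\gamma_k)A_{t_k}z_k\tag{1.4}$$
*converge strongly to a solution $q^*$ of* (1.3).

Thuy and Hieu [17] proposed three further schemes. In the third, the descent step is taken before the averaging:
$$x_k=A_{t_k}(I-\lambda_kF)x_k,\qquad\lambda_k\in(0,1],\quad0<t_k\to\infty.\tag{1.5}$$

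**Theorem 1.2.** [17, Theorem 3.3] *If $F$ satisfies* (1.2) *and $\lambda_k\to0$, then the sequence* (1.5) *converges strongly to $q^*$.*

Unlike (1.4), the scheme (1.5) does not need small steps to produce approximate fixed points, because the outer average already does that. Moreover, for $F=I-u$ it reads
$$x_k=A_{t_k}\big((1-\lambda_k)x_k+\lambda_ku\big),\tag{1.6}$$
and $\lambda_k=1$ gives $x_k=A_{t_k}u$. This case is covered by Baillon's nonlinear ergodic theorem [2], in the form given to it by Baillon and Brézis [4], Bruck [8] and Reich [14].

**Theorem 1.3.** [14] *If the norm of $E$ is also Fréchet differentiable, then for each $y\in E$ the means $A_ty$ converge weakly, as $t\to\infty$, to a point $Py\in\mathscr F$.*

Thus (1.6) has a theorem of Browder type at one end of the range of steps and Baillon's theorem at the other. We ask what happens in between. If $\lambda_k\to\lambda\in(0,1)$, does the sequence converge, at least weakly, and how close does it come to $q^*$?

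For (1.6) in a Hilbert space, we show that
$$\limsup_{k\to\infty}\|x_k-q^*\|\le\sqrt{\frac{\lambda}{2-\lambda}}\,\operatorname{dist}(u,\mathscr F),\tag{1.7}$$
and that the weak cluster points lie in a ball of radius
$$(1-\lambda)\sqrt{\frac{\lambda}{2-\lambda}}\,\operatorname{dist}(u,\mathscr F).\tag{1.8}$$
This radius vanishes exactly at the two classical endpoints. Given $\{t_k\}$, a single semigroup on $L^2(0,1)$ attains both bounds for all $\lambda$. Weak convergence fails for every $\lambda\in(0,1)$ in each $L^p(0,1)$, $1<p<\infty$, as well. We also find the analogue of (1.7) in every $E$, up to an absolute constant. Finally, among closed convex sets of infinite codimension in a separable Hilbert space, we show that only affine fixed point sets guarantee weak convergence of (1.6).

Necessary and sufficient parameter conditions for strong convergence are known for Browder's scheme with $T(t_k)$ in place of $A_{t_k}$; see Akiyama and Suzuki [1]. Slavakis and Yamada [16] use constant steps in a different, explicit method for affine constraints. We know of no earlier study of (1.5) with non-vanishing steps. The closest counterexamples are those of Genel and Lindenstrauss [12], Baillon [3], Krengel and Lin [13], and Bauschke and Tung [5], where iterates or their means converge weakly but not strongly. We borrow from [3, 12] the idea of an orbit that travels along a weakly null sequence. Here the implicit equation turns this failure of strong convergence into a failure of weak convergence.

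Section 2 contains the basic estimates and the construction of the semigroups. The theorems are stated and proved in Section 3.

## 2. Preliminaries

From now on, $\{x_k\}$ is the sequence (1.5), $W$ is its set of weak cluster points, and $B(c,r)$ is a closed ball. We write $L^p$ for $L^p(0,1)$, always with $1<p<\infty$.

The mapping $A_{t_k}(I-\lambda_kF)$ is a contraction with constant $1-\lambda_k\tau$. Hence $x_k$ is well defined, and
$$\|x_k-z\|\le\frac1{\lambda_k\tau}\|A_{t_k}(I-\lambda_kF)z-z\|\quad\forall z\in E.\tag{2.1}$$

**Lemma 2.1.** *We have $\|x_k-q^*\|\le\tau^{-1}\|Fq^*\|$. If $\lambda_k\to\lambda>0$ and $x_k'$ is defined by* (1.5) *with the constant step $\lambda$, then $\|x_k-x_k'\|\to0$.*

*Proof.* Take $z=q^*$ in (2.1) for the first claim. Taking $z=x_k'$ gives $\|x_k-x'_k\|\le(\lambda_k\tau)^{-1}|\lambda_k-\lambda|\,\|Fx_k'\|$, and $\{Fx'_k\}$ is bounded. ∎

Whenever $\lambda_k\to\lambda>0$, we therefore assume in the proofs that $\lambda_k=\lambda$.

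**Lemma 2.2.** [10] *For every bounded set $C\subset E$ and every $s\ge0$,*
$$\lim_{t\to\infty}\sup_{y\in C}\|T(s)A_ty-A_ty\|=0 .$$

This is the statement quoted in [17, Lemma 2.3], applied to a large ball centred at a point of $\mathscr F$. The next lemma follows from it by a standard argument.

**Lemma 2.3.** *For arbitrary steps $\lambda_k\in(0,1]$, we have $W\subset\mathscr F$ and*
$$\limsup_{k\to\infty}\langle Fq^*,j(q^*-x_k)\rangle\le0 .$$

*Proof.* By Lemmas 2.1 and 2.2, $\|T(s)x_k-x_k\|\to0$ for every $s$. Browder's demiclosedness principle [7] gives $W\subset\mathscr F$. By dominated convergence, $\|A_nx_k-x_k\|\to0$ for each fixed $n$.

Let $z_n$ solve (1.4) with parameter $1/(n+1)$ and time $n$, so that $Fz_n=-n(I-A_n)z_n$. Since $I-A_n$ is accretive,
$$\langle Fz_n,j(z_n-x_k)\rangle\le n\|x_k-A_nx_k\|\,\|z_n-x_k\|\to0\qquad(k\to\infty).$$
By Theorem 1.1, $z_n\to q^*$. Also, $j$ is norm-to-weak* uniformly continuous on bounded sets. So, as $n\to\infty$, the left side tends to $\langle Fq^*,j(q^*-x_k)\rangle$ uniformly in $k$, and the inequality follows. ∎

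We use the tangential form of the modulus of smoothness (compare [11]):
$$\sigma_E(\theta)=\sup\{\|x+\theta w\|-1:\ \|x\|=\|w\|=1,\ \langle w,j(x)\rangle=0\},\qquad\theta\ge0.$$
This function is convex and unbounded, vanishes at $0$, and is positive for $\theta>0$ by strict convexity. It is therefore an increasing homeomorphism of $[0,\infty)$. Put
$$r_E(\lambda)=\frac{\mu}{\sigma_E^{-1}(\mu)},\quad\mu=\frac{\lambda}{1-\lambda}\quad(0<\lambda<1),\qquad r_E(1)=1.\tag{2.2}$$
In a Hilbert space, $\sigma_E(\theta)=\sqrt{1+\theta^2}-1$, and so $r_E(\lambda)=\sqrt{\lambda/(2-\lambda)}$.

The following is a form of the monotonicity lemma for normed planes.

**Lemma 2.4.** *If $z\ne0$ and $\langle v,j(z)\rangle\le0$, then*
$$\|z+v\|\le\|z\|\big(1+\sigma_E(\|v\|/\|z\|)\big).$$

*Proof.* We may assume $\|z\|=1$ and $v=\theta\bar v$, where $\|\bar v\|=1$ and $\theta>0$. Write $\bar v=mw-\beta z$ with $m,\beta\ge0$, $\|w\|=1$ and $\langle w,j(z)\rangle=0$. For $s=\theta/(m+\theta\beta)$, the point $s\bar v$ lies on the segment from $-z$ to $\theta w$. Therefore
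$$\|z+\theta w\|=\|z+s\bar v\|+\|\theta w-s\bar v\|\ge\|z+s\bar v\|+|\theta-s|\ge\|z+\theta\bar v\|.\qquad∎$$

We now construct semigroups with prescribed means. Let $\Omega=[0,1)^{\mathbb N}$, with addition modulo $1$ and Haar probability measure $\mathbb P$. Let $X$ be a nonzero separable space $L^p(\nu)$, and put $Y=L^p(\Omega;X)$. Then $Y$ is a separable atomless $L^p$-space, so it is linearly isometric to $L^p$. We identify $X$ with the constant functions in $Y$.

**Lemma 2.5.** *Let $D_1\supset D_2\supset\cdots$ be subsets of $X$ containing $0$. Let $Q_n$ be nonexpansive retractions of $X$ onto $D_n$ such that $Q_mQ_n=Q_{\max\{m,n\}}$ for all $m,n$. Given $t_k\to\infty$, there are a semigroup on $Y$ with $\mathscr F=\bigcap_nD_n$ and indices $k_1<k_2<\cdots$ such that*
$$\|A_{t_{k_n}}y-Q_ny\|\le6n^{-1/p}\|y\|\quad\forall y\in X,\ n\ge1.\tag{2.3}$$
*If all the $Q_n$ are equal, then $A_ty\to Q_1y$ as $t\to\infty$ for every $y\in X$.*

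*Proof.* Put $\varepsilon_1=1$. Given $\varepsilon_1,\dots,\varepsilon_n$, choose $k_n$ larger than the earlier indices with $t_{k_n}\ge n/\varepsilon_n$. Then choose $\varepsilon_{n+1}$ outside the rational span of $\varepsilon_1,\dots,\varepsilon_n$ such that
$$0<\varepsilon_{n+1}\le\min\{\varepsilon_n/2,\ 1/(nt_{k_n})\}.$$
Let $\varepsilon=(\varepsilon_m)$ and $Q_0=I$, and set
$$N(s,\omega)=\sup\big(\{0\}\cup\{m:\omega_m<s\varepsilon_m\}\big).$$
Since $\sum_m\varepsilon_m<\infty$, this number is finite almost everywhere. Define the skew product
$$(T(s)f)(\omega)=Q_{N(s,\omega)}f(\omega-s\varepsilon),\qquad f\in Y.$$
Each $T(s)$ is nonexpansive and fixes $0$, and $T(0)=I$.

We have $\omega_m<(s+s')\varepsilon_m$ if and only if $\omega_m<s\varepsilon_m$ or $(\omega-s\varepsilon)_m<s'\varepsilon_m$. Hence
$$N(s+s',\omega)=\max\{N(s,\omega),N(s',\omega-s\varepsilon)\},$$
which gives $T(s+s')=T(s)T(s')$. Next,
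$$\|T(s)f-f\|\le\|f(\cdot-s\varepsilon)-f\|+2\big\|\mathbf 1_{\{N(s,\cdot)\ne0\}}f(\cdot-s\varepsilon)\big\|.$$
Both terms tend to $0$ as $s\to0$, because translations are continuous in $Y$ and $\mathbb P(N(s,\cdot)\ne0)\le2s$. Since $\|T(s'+s)f-T(s')f\|\le\|T(s)f-f\|$, all orbits are continuous.

If $s\ge1/\varepsilon_n$, then $N(s,\cdot)\ge n$. A common fixed point $f$ therefore takes its values in $\bigcap_nD_n$ almost everywhere. All the $Q_m$ fix these values, so $f=f(\cdot-s\varepsilon)$ for every $s$. By Kronecker's theorem the points $s\varepsilon$ are dense in $\Omega$, so $f$ is constant. Conversely, every constant in $\bigcap_nD_n$ is fixed.

Finally, let $y\in X$. Then $\|T(s)y-Q_ny\|\le2\|y\|\,\mathbb P(N(s,\cdot)\ne n)^{1/p}$. For $1/\varepsilon_n\le s\le t_{k_n}$, this probability is at most $t_{k_n}\sum_{m>n}\varepsilon_m\le2/n$. Averaging over $[0,t_{k_n}]$ gives
$$\|A_{t_{k_n}}y-Q_ny\|\le2\|y\|\big(1/n+(2/n)^{1/p}\big),$$
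and (2.3) follows. If $Q_n=Q_1$ for all $n\ge1$, then $T(s)y=Q_1y$ for $s\ge1$, which proves the last claim. ∎

The next lemma is the main construction. Let $Z$ be a separable space $L^p(\nu)$, and let $X=Z\oplus_p\ell^p$, where $\ell^p$ has the unit vector basis $e_0,e_1,\dots$.

**Lemma 2.6.** *Let $K\subset Z$ be closed and convex with $0\in K$, and let $\Pi$ be a nonexpansive retraction of $Z$ onto $K$. For $n\ge1$, let $M_n:K\times[0,\infty)\to K$ satisfy*
$$M_n(z,0)=z,\qquad\|M_n(z,a)-M_n(z',a')\|^p\le\|z-z'\|^p+|a-a'|^p.\tag{2.4}$$
*Given $t_k\to\infty$, there are a semigroup on $Y$ with $\mathscr F=K$ and indices $k_1<k_2<\cdots$ with the following property. If $u=e_0$ and $\lambda_k\to\lambda\in(0,1]$, then $P(\lambda u)=0$ and the sequence* (1.6) *satisfies*
$$\|x_{k_n}-(z_n+\lambda e_n)\|\to0,\tag{2.5}$$
*where $z_n$ is the unique solution in $K$ of*
$$z_n=M_n\big((1-\lambda)z_n,\ \lambda(1-\lambda)\big).\tag{2.6}$$

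*Proof.* For $n\ge0$, let
$$D_n=\{z+\xi:\ z\in K,\ \xi\in\ell^p,\ \xi\ge0,\ \xi_i=0\text{ for }i<n\}.$$
These sets decrease to $K$. The mapping $R_0(z+\xi)=\Pi z+\xi^+$ is a nonexpansive retraction of $X$ onto $D_0$. For $n\ge1$, define $R_n:D_{n-1}\to D_n$ by
$$R_n(z+\xi)=M_n(z,\ \xi_{n-1}\wedge\xi_n)+(\xi_{n-1}\vee\xi_n)e_n+\sum_{i>n}\xi_ie_i,$$
where $\wedge$ and $\vee$ denote minimum and maximum. Convexity of $|\cdot|^p$ gives the rearrangement inequality
$$|a\wedge b-a'\wedge b'|^p+|a\vee b-a'\vee b'|^p\le|a-a'|^p+|b-b'|^p.$$
Together with (2.4), it shows that $R_n$ is nonexpansive. On $D_n$ we have $\xi_{n-1}=0$, so $R_n$ is the identity there. Thus $Q_n=R_n\cdots R_1R_0$, $n\ge1$, are nonexpansive retractions onto $D_n$ with $Q_mQ_n=Q_{\max\{m,n\}}$. Take the semigroup and the indices given by Lemma 2.5.

Since $Q_n(\lambda e_0)=\lambda e_n\rightharpoonup0$, estimate (2.3) gives $P(\lambda u)=0$.

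Equation (2.6) has a unique solution by the contraction principle, and $\|z_n\|\le1$ by (2.4). Put $\bar x_n=z_n+\lambda e_n$ and
$$y_n=(1-\lambda)\bar x_n+\lambda u=(1-\lambda)z_n+\lambda e_0+\lambda(1-\lambda)e_n\in D_0 .$$
Apply $R_1,\dots,R_n$ in turn. For $m<n$, the mapping $R_m$ replaces $\lambda e_{m-1}$ by $\lambda e_m$ and changes nothing else. Then $R_n$ meets the two coordinates $\lambda$ and $\lambda(1-\lambda)$, so
$$Q_ny_n=M_n\big((1-\lambda)z_n,\lambda(1-\lambda)\big)+\lambda e_n=\bar x_n .$$
By (2.1) and (2.3), $\|x_{k_n}-\bar x_n\|\le6\lambda^{-1}n^{-1/p}\|y_n\|\to0$. ∎

## 3. Main results

We begin with the upper bounds.

**Theorem 3.1.** *Let $F$ satisfy* (1.1) *and let $\lambda_k\to\lambda\in(0,1]$. Put*
$$\Delta=\frac{\|Fq^*\|}{\tau}\;r_E\Big(\frac{\lambda\tau}{1-\lambda+\lambda\tau}\Big).$$
*Then $\limsup_k\|x_k-q^*\|\le\Delta$. If the norm of $E$ is also Fréchet differentiable, then*
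$$W\subset\mathscr F\cap B\big(P(q^*-\lambda Fq^*),\ (1-\lambda\tau)\Delta\big).\tag{3.1}$$

For $F=I-u$, we have $\Delta=r_E(\lambda)\|u-q^*\|$. In a Hilbert space, $q^*$ is then the point of $\mathscr F$ nearest to $u$, which gives (1.7) and (1.8).

*Proof.* For $\lambda=1$, the first claim is contained in Lemma 2.1. Let $\lambda<1$, and put $\mu=\lambda/(1-\lambda)$, $w_k=x_k-q^*$, $v=-Fq^*$ and $G=I-F$. Since $A_{t_k}$ is nonexpansive and fixes $q^*$,
$$\|w_k\|\le\|(1-\lambda)w_k+\lambda v+\lambda(Gx_k-Gq^*)\|.$$
Hence, by (1.1),
$$(1-\lambda+\lambda\tau)\|w_k\|\le\|(1-\lambda)w_k+\lambda v\|.\tag{3.2}$$

Let $d=\limsup_k\|w_k\|$. We may assume $d>0$ and pass to a subsequence with $0\ne\|w_k\|\to d$. By Lemma 2.3,
$$\delta_k:=\frac{\max\{0,\langle v,j(w_k)\rangle\}}{\|w_k\|}\to0.$$
The vector $v_k=v-\delta_kw_k/\|w_k\|$ satisfies $\langle v_k,j(w_k)\rangle\le0$. So Lemma 2.4 bounds the right side of (3.2) by
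$$(1-\lambda)\|w_k\|\Big(1+\sigma_E\Big(\frac{\mu\|v_k\|}{\|w_k\|}\Big)\Big)+\lambda\delta_k .$$
In the limit we get $\mu\tau\le\sigma_E(\mu\|v\|/d)$. This means $d\le\mu\|v\|/\sigma_E^{-1}(\mu\tau)=\Delta$.

For (3.1), put $y=q^*-\lambda Fq^*$. Then
$$\|x_k-A_{t_k}y\|\le(1-\lambda\tau)\|x_k-q^*\|.$$
By Theorem 1.3, $A_{t_k}y\rightharpoonup Py$. Weak lower semicontinuity of the norm gives $\|z-Py\|\le(1-\lambda\tau)\Delta$ for every $z\in W$. Finally, $W\subset\mathscr F$ by Lemma 2.3. ∎

The function $r_E$ describes the worst-case error in each individual space, even among sequences that converge strongly.

**Theorem 3.2.** *Let $\lambda_k\to\lambda\in(0,1)$ and $0<d<r_E(\lambda)$. There are a semigroup on $E$ and a point $u$ with $\|u-q^*\|=1$ such that the sequence* (1.6) *converges strongly to a point $q$ with $\|q-q^*\|>d/7$. If $E=L^p$, they can be chosen so that $\|q-q^*\|>d$.*

*Proof.* By (2.2), $\sigma_E(\mu/d)>\mu$. So there are unit vectors $x,u$ with $\langle u,j(x)\rangle=0$ and
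$$\|(1-\lambda)dx+\lambda u\|>d.\tag{3.3}$$
The mapping $Ry=\|y\|x$ is a nonexpansive retraction onto the ray $[0,\infty)x$. Whenever $\mathscr F$ is this ray, the solution of (1.3) for $F=I-u$ is $q^*=0$.

First let $E=L^p$. Apply Lemma 2.5 with $X=L^p$ and $Q_n=R$, and recall that $Y$ is isometric to $E$. The contraction $a\mapsto\|(1-\lambda)ax+\lambda u\|$ of $[0,\infty)$ has a fixed point $d'$, and $d'>d$ by (3.3). We have $A_t((1-\lambda)d'x+\lambda u)\to d'x$, so $x_k\to d'x$ by (2.1).

For general $E$, take the flow of $\dot y=Ry-y$. Its orbits satisfy
$$y(s)=e^{-s}y(0)+\Big(\int_0^se^{r-s}\|y(r)\|\,dr\Big)x.\tag{3.4}$$
The flow is nonexpansive by Gronwall's inequality, and $\mathscr F=[0,\infty)x$. In particular, $\|y(s)\|$ is nonincreasing, so (3.4) shows that every orbit converges strongly to a point of $\mathscr F$. The resulting limit mapping $S$ is nonexpansive, and $A_t\to S$ pointwise. By (2.1), $x_k$ converges to the unique solution $q=d'x$ of $q=S((1-\lambda)q+\lambda u)$.

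To estimate $d'$, put $\psi(a,b)=\|ax+bu\|-a$ for $a,b\ge0$. This function is nonnegative and positively homogeneous. It is nonincreasing and $2$-Lipschitz in $a$. It is nondecreasing in $b$, being convex in $b$ and zero at $b=0$. The orbit of $(1-\lambda)q+\lambda u$ has the form $a(s)x+\lambda e^{-s}u$, where
$$\dot a=\psi(a,\lambda e^{-s}),\qquad a(0)=(1-\lambda)d',\qquad a(s)\uparrow d'.$$
Integration over $[0,\log2]$ gives
$$\lambda d'\ge(\log2)\,\psi(d',\lambda/2)\ge\tfrac13\psi(2d',\lambda).\tag{3.5}$$
By (3.3), $\psi((1-\lambda)d,\lambda)>\lambda d$. If $2d'\le(1-\lambda)d$, then (3.5) yields $d'>d/3$. Otherwise,
$$3d'\ge\psi(2d',\lambda)>\lambda d-2\big(2d'-(1-\lambda)d\big)\ge d-4d',$$
and hence $d'>d/7$. ∎

We now show that weak convergence fails at every intermediate step. Put
$$\kappa_p(\lambda)=\frac{\lambda(1-\lambda)}{\big(1-(1-\lambda)^p\big)^{1/p}},\qquad\text{so that}\qquad\kappa_2(\lambda)=(1-\lambda)\sqrt{\frac\lambda{2-\lambda}} .$$

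**Theorem 3.3.** *Let $1<p<\infty$ and $t_k\to\infty$. There are a semigroup on $L^p$ and a unit vector $u$, with $q^*=0$ for $F=I-u$, such that the following hold for* (1.6) *whenever $\lambda_k\to\lambda\in(0,1]$.*

(a) *The set $W$ contains $\mathscr F\cap B(0,\kappa_p(\lambda))$ and lies in no ball of radius less than $\kappa_p(\lambda)$. In particular, $\{x_k\}$ does not converge weakly if $\lambda<1$.*

(b) *If $p=2$, both conclusions of Theorem 3.1 are equalities:*
$$\limsup_{k\to\infty}\|x_k-q^*\|=\sqrt{\frac\lambda{2-\lambda}},\qquad W=\mathscr F\cap B(0,\kappa_2(\lambda)).$$

*Proof.* In Lemma 2.6, let $Z=\ell^p$, let $K$ be its positive cone, and let $\Pi z=z^+$. Choose a sequence $\{g^{(n)}\}$ in $K\cap B(0,1)$ that has every point of this set as a norm cluster point. Define $M_n$ coordinatewise by
$$M_n(z,a)_i=\big(z_i^p+(g_i^{(n)}a)^p\big)^{1/p}.$$
The triangle inequality for the $\ell^p$ norm on $\mathbb R^2$ gives
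$$|M_n(z,a)_i-M_n(z',a')_i|^p\le|z_i-z_i'|^p+(g^{(n)}_i)^p|a-a'|^p.$$
Summing over $i$, we obtain (2.4). The resulting semigroup does not depend on $\lambda$. The vector $u=e_0$ is disjointly supported from every element of $\mathscr F=K$, so $q^*=0$.

The solution of (2.6) is $z_n=\kappa_p(\lambda)g^{(n)}$, because
$$\kappa_p(\lambda)^p=(1-\lambda)^p\kappa_p(\lambda)^p+\lambda^p(1-\lambda)^p.$$
Since $e_n\rightharpoonup0$, relation (2.5) shows that $W\supset K\cap B(0,\kappa_p(\lambda))$. Thus $W$ contains a disjointly supported sequence $\{f_i\}$ with $\|f_i\|=\kappa_p(\lambda)$. For every $c\in Y$ we have $\|f_i-c\|^p\to\kappa_p(\lambda)^p+\|c\|^p$, so no smaller ball contains $W$. This proves (a).

Let $p=2$. By Lemma 2.6, the centre in (3.1) is $P(\lambda u)=0$. So (3.1) gives the reverse inclusion for $W$. Moreover, by (2.5),
$$\limsup_{k\to\infty}\|x_k\|^2\ge\kappa_2(\lambda)^2+\lambda^2=\frac{\lambda}{2-\lambda},$$
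and Theorem 3.1 gives the reverse inequality. ∎

It follows that Theorems 1.2 and 1.3 account for all the step sequences that guarantee weak convergence.

**Theorem 3.4.** *Let $E=L^p$ with $1<p<\infty$, and fix $t_k\to\infty$ and $\lambda_k\in(0,1]$.*

(a) *The sequence* (1.6) *converges weakly for every semigroup and every $u$ if and only if $\lambda_k\to0$ or $\lambda_k\to1$.*

(b) *The sequence* (1.5) *converges weakly for every semigroup and every $F$ satisfying* (1.2) *if and only if $\lambda_k\to0$.*

*Proof.* (a) The mapping $I-u$ satisfies (1.2) with $\eta=\gamma=3/4$. So if $\lambda_k\to0$, then $x_k\to q^*$ by Theorem 1.2. If $\lambda_k\to1$, then $x_k\rightharpoonup Pu$ by (3.1).

Suppose that neither holds. If a subsequence of $\{\lambda_k\}$ tends to a point of $(0,1)$, apply Theorem 3.3 to the corresponding subsequence of $\{t_k\}$. Otherwise, both $0$ and $1$ are cluster points of $\{\lambda_k\}$. Take the flow (3.4) and a unit vector $u$ with $\langle u,j(x)\rangle=0$. The orbit of $u$ is $a(s)x+e^{-s}u$, with $a(0)=0$, $\dot a\ge0$ and $\dot a(0)=1$. Hence $Pu\ne0=q^*$. By the first paragraph, both points belong to $W$.

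(b) Sufficiency is Theorem 1.2. For necessity, take $Fx=\frac12(x-u)$, which satisfies (1.2) with $\eta=1/2$ and $\gamma=3/4$. Then (1.5) becomes (1.6) with the steps $\lambda_k/2$. These cannot tend to $1$, so by (a) they tend to $0$. ∎

Next we fix the constraint set and ask whether its shape can restore convergence.

**Theorem 3.5.** *Let $H$ be a separable Hilbert space, and let $K\subset H$ be a nonempty closed convex set whose closed affine hull has infinite codimension. Let $\Pi_K$ be the metric projection onto $K$, and fix $t_k\to\infty$ and $\lambda_k\to\lambda\in(0,1)$. The following are equivalent.*

(i) *$K$ is an affine subspace.*

(ii) *For every semigroup on $H$ with $\mathscr F=K$ and every $u$, the sequence* (1.6) *converges weakly to $q^*=\Pi_Ku$.*

(iii) *For every such semigroup and every $u$, the sequence* (1.6) *converges weakly.*

*Proof.* Assume (i). After a translation, $K$ is a linear subspace. The inequality $\|A_ty-q\|^2\le\|y-q\|^2$ holds for all $q\in K$, so the linear functional $q\mapsto\langle y-A_ty,q\rangle$ is bounded above on $K$. It therefore vanishes on $K$, that is, $\Pi_KA_t=\Pi_K$. Applying $\Pi_K$ to (1.6) gives $\Pi_Kx_k=\Pi_Ku$. Since $W\subset K$ and $\Pi_K$ is weakly continuous, $W=\{\Pi_Ku\}$. This proves (ii), which implies (iii).

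Suppose now that $K$ is not affine. Choose $b\notin K$ in its closed affine hull, and translate so that $\Pi_Kb=0$. Let $Z$ be the closed linear span of $K$, and put $g=-b/\|b\|\in Z$. Then $\langle z,g\rangle\ge0$ for all $z\in K$. Define
$$M(z,a)=\Pi_K\Big(z-\langle z,g\rangle g+\sqrt{\langle z,g\rangle^2+a^2}\;g\Big),\qquad z\in K,\ a\ge0.$$
This mapping satisfies (2.4) with $p=2$. Moreover, $M(0,a)\ne0$ for $a>0$. Indeed, $\Pi_K(ag)=0$ would give $\langle z,g\rangle\le0$ on $K$, and then $g\perp Z$, which is impossible.

Apply Lemma 2.6 with $M_n=M$ for even $n$ and $M_n(z,a)=z$ for odd $n$. For odd $n$ we have $z_n=0$. For even $n$, the point $z_n$ is nonzero and independent of $n$. By (2.5), $\{x_k\}$ has two distinct weak cluster points.

The orthogonal complements of $Z$ in $Y$ and in $H$ are both separable and infinite-dimensional. So there is a unitary mapping of $Y$ onto $H$ that is the identity on $Z$. It carries the example to a semigroup on $H$ with $\mathscr F=K$, and (iii) fails. ∎

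Finally, strong convergence with non-vanishing steps is equivalent to a strong ergodic theorem for the semigroup.

**Theorem 3.6.** *Let the norm of $E$ also be Fréchet differentiable, and let $\lambda_k\to\lambda\in(0,1]$. For a given semigroup, the sequence* (1.6) *converges strongly for every $u$ if and only if $A_{t_k}y\to Py$ strongly for every $y\in E$. In that case, for every $F$ satisfying* (1.1)*, the sequence* (1.5) *converges strongly to the unique fixed point of $P(I-\lambda F)$.*

*Proof.* The mapping $P$ is nonexpansive, being a pointwise weak limit of nonexpansive mappings. So $P(I-\lambda F)$ has a unique fixed point $q$. If the means converge strongly, then (2.1) with $z=q$ gives $x_k\to q$.

Conversely, given $y$, choose $u$ with $(1-\lambda)Py+\lambda u=y$. Then
$$\|x_k-A_{t_k}y\|\le(1-\lambda)\|x_k-Py\|.\tag{3.6}$$
If $x_k\to q$ strongly, passing to the weak limit in (3.6) gives $\|q-Py\|\le(1-\lambda)\|q-Py\|$. Hence $q=Py$, and (3.6) now shows that $A_{t_k}y\to Py$ strongly. ∎

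**Remark 3.7.** If $x_k$ solves (1.6), then $z_k=(1-\lambda_k)x_k+\lambda_ku$ solves $z_k=\lambda_ku+(1-\lambda_k)A_{t_k}z_k$. So Theorem 3.3 also gives weak divergence of the Shioji–Takahashi scheme when its parameters tend to a point of $(0,1)$.

**Remark 3.8.** Consider (1.6) in $L^p$ with $\|u-q^*\|=1$. By Theorems 3.1 and 3.3, the worst-case Chebyshev radius of $W$ lies between $\kappa_p(\lambda)$ and $(1-\lambda)r_{L^p}(\lambda)$. These numbers agree for $p=2$. We have not determined the exact value for $p\ne2$.
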